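# Sampling to Surely Allocate: Time-Indexed Fairness at No Cost to Any Arm in the Restless Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless bandit planner can promise each arm a probability of at least $\ell$ of being pulled at every timestep, or a certain pull in every window of $\nu$ timesteps. The ProbFair policy of Herlihy, Prins, Srinivasan and Dickerson keeps the first promise, and the standard way of adding the second lowers the reward of some arms. We introduce SkewFair, a sampler that keeps both promises and lowers the reward of none. It preserves ProbFair's pull probabilities and budget, never reads the transition matrices, and leaves every two-state arm at least as likely to be in the good state at every timestep. In large cohorts its window is $\lfloor 1/\ell\rfloor+2$, and no such sampler can guarantee less than $\lceil 1/\ell\rceil+1$. We also determine exactly which probability vectors admit a finite window, and show that none does for three-state arms.

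## 1 Introduction

Restless multi-armed bandits (RMABs) describe a planner who can intervene on only $k$ of $N$ patients each day, while every patient's condition keeps evolving. Policies that only maximize reward can ignore most patients indefinitely [11]. Herlihy et al. [6] formulate two remedies. *Time-indexed* fairness gives each arm a pull in every window of $\nu$ timesteps. *Probabilistic* fairness gives each arm a pull probability of at least $\ell$ at every timestep. For tractability they adopt the second, and their policy ProbFair draws a fresh lottery each day.

Independent lotteries leave long droughts. An arm with $\ell=0.1$ receives nothing in about a quarter of all 13-day windows. We ask whether droughts can be ruled out *without making any patient worse off*, whatever that patient's dynamics.

The analysis in [6] suggests that they cannot. It divides arms into concave and convex ones, and these have opposite preferences: concave arms gain from evenly spread pulls, while convex arms gain from bunched pulls. We show that the disagreement concerns variance, and that both kinds of arm prefer positive *skewness*. Droughts can therefore be traded for occasional bursts of attention, to everyone's advantage.

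We contribute:

**(i)** An efficient sampler that satisfies the budget and both fairness constraints, and dominates ProbFair for every arm at every timestep (Theorem 4.1).

**(ii)** A proof that its guarantee is within one pull per window of the best possible, for every arm (Theorem 5.1).

**(iii)** An exact condition for some finite window to be attainable, and an impossibility result for three states (Theorems 5.2 and 5.3).

## 2 Restless Multi-Armed Bandit Model

We use the model of [6, 8]. There are $N$ arms and a budget $k<N$. We write $M=N-k$ for the number of passive arms per timestep.

**States and actions:** At time $t=1,2,\dots$, arm $i$ has state $s^i_t\in\{0,1\}$, where 1 is good. It receives action $a^i_t\in\{0,1\}$, where 1 is a pull. Our policies use no observations, so the results cover both observable and collapsing arms.

**Transition matrices:** Under action $a$, an arm moves from $s$ to $s'$ with its own probability $P^a_{s,s'}>0$. The *structural constraints* are $P^a_{0,1}<P^a_{1,1}$ for each $a$ and $P^0_{s,1}<P^1_{s,1}$ for each $s$.

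**Samplers and constraints:** Fix $p\in(0,1]^N$ with $\sum_i p_i=k$, and put $q_i=1-p_i$. A *sampler for $p$* is a random schedule, drawn without reference to the states, such that for all $i,t$,
$$\sum_j a^j_t=k\ \text{ surely},\qquad \Pr[a^i_t=1]=p_i .$$
Every sampler is probabilistically fair when $p\in[\ell,u]^N$. As in [6], the *windows* are the intervals $\{j\nu+1,\dots,(j+1)\nu\}$ for $j\ge0$. A sampler is *$\nu$-fair* if it surely pulls every arm in every window.

**Objective:** ProbFair uses a sampler that is independent across time. We require that no arm would prefer it.

**Definition 2.1.** A sampler for $p$ is *harmless* if $\Pr[s^i_t=1]$ is at least its value under independent sampling, for every arm $i$, every time $t$, every initial state, and all transition matrices satisfying the structural constraints.

A harmless sampler gives each arm at least its ProbFair reward, for every horizon, discount rate and non-decreasing reward function. By continuity, Definition 2.1 also covers *limit arms*, which may have zero entries and satisfy the structural constraints weakly.

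When discussing one arm we drop the index $i$. We write $S_I=\sum_{t\in I}a_t$ for its number of pulls in a set of timesteps $I$.

## 3 Context, Motivation & Related Work

### 3.1 Background: ProbFair

Let $f_i(p_i)$ be arm $i$'s stationary probability of the good state under independent pulls. ProbFair chooses $p$ to maximize $\sum_i f_i(p_i)$ subject to the budget and fairness bounds. Put $\lambda_a=P^a_{1,1}-P^a_{0,1}\in(0,1)$. By the second derivative computed in [6], $f_i$ is strictly concave, linear or strictly convex according as $\lambda_1-\lambda_0$ is negative, zero or positive.

Each lottery is drawn by **dependent rounding** [14]: given $w\in[0,1]^N$ with an integer sum, one can sample in $O(N)$ time a 0/1 vector with that exact sum and mean $w$. This is the only outside result that our proofs use.

### 3.2 Motivation: Spreading and Bunching

**Spreading does harm.** The natural way to prevent droughts is to round over a whole window, so that each arm receives $\lfloor\nu p_i\rfloor$ or $\lceil\nu p_i\rceil$ pulls [4]. Consider the convex limit arm with $P^0_{0,1}=P^0_{1,1}=0$, $P^1_{0,1}=\varepsilon$ and $P^1_{1,1}=1$, started in state 0. It is good with probability $1-(1-\varepsilon)^L$, where $L$ is the length of its current run of pulls.

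At $p=1/2$, independent sampling gives $L$ a long-run mean of 1. Pulling the arm on one random day of each two-day window gives $5/8$. As $\varepsilon\to0$, the arm loses $3/8$ of its reward.

**Bursts can repair the harm.** Let $N=4$, $k=2$ and $\nu=3$. Pull one uniformly chosen arm on all three days, and pull the other three arms once each, in random order. No arm is missed, and each arm's count satisfies
$$\mathbb E z^{S}=\frac{3z+z^3}{4}=\Big(\frac{1+z}2\Big)^3+\Big(\frac{z-1}2\Big)^3 .$$
The correction to the binomial generating function has the sign of $z-1$. Lemma 4.3 shows that this sign suits both kinds of arm. Our task is to obtain it for arbitrary $p$ under an exact budget.

### 3.3 Additional Related Work

Prins et al. [11] and Li and Varakantham [7] enforce time windows by overriding a Whittle index policy. The latter give conditions on the transition matrices for optimality of their rule. Wang, Xiong and Li [16] study long-run activation constraints, and Sood et al. [13] study merit-based pull probabilities. Bipartite and cumulative rounding [4, 5] combine exact marginals with sure quotas, in the spirit of best-of-both-worlds fairness [2]. None of these gives the arm-by-arm reward guarantee of Definition 2.1.

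Several ideas that we use come from other fields. Preference for positive skew is downside-risk aversion [10], and the laws we construct are close to the extremal laws of the discrete 3-convex order [3]. Related extremal problems arise for pairwise independent events [12]. Our single-arm schedule is closest to a construction of Aistleitner, Blomer and Radziwiłł [1], who obtain Poisson pair correlations with bounded gaps by adding rare clusters to a stratified sequence. Coupling given laws to have a constant sum is known as joint mixability [15].

## 4 Methodological Approach

SkewFair takes any vector $p$, such as the one ProbFair computes, and changes only how actions are drawn from it.

**Theorem 4.1.** *Let $3\le\nu\le M/2$ and $p_i\ge1/M$ for all $i$. Then SkewFair (Algorithm 1) is a harmless sampler for $p$. In every window it surely pulls arm $i$ at least*
$$m_i=\Big\lfloor(\nu-1)\,\frac{Mp_i-1}{M-1}\Big\rfloor$$
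*times, using $O(N+k\nu)$ operations. If $\nu\ge4$, every arm with $p_i<1$ and nonlinear $f_i$ is strictly better off than under ProbFair at every $t\ge4$.*

**Corollary 4.2.** *If $p_i\ge\ell$ for all $i$ and $M\ge\max\{8,4/\ell\}$, then SkewFair is harmless and $\nu_0$-fair with window length*
$$\nu_0=1+\Big\lceil\frac{M-1}{M\ell-1}\Big\rceil .$$
*For fixed $\ell$ and all large $M$, $\nu_0=\lfloor1/\ell\rfloor+2$.*

### 4.1 Choosing the Pull Counts: Algorithmic Approach

**Overview:** We (1) reduce harmlessness to an inequality free of transition matrices; (2) reduce that inequality to a condition on an arm's number of passive steps in a window; and (3) construct laws that meet the condition and have enough slack to be coupled under the budget. Appendix A contains the full proofs.

**Lemma 4.3.** *A sampler is harmless if, for every arm, every interval $I$ and every $z>0$,*
$$(z-1)\Big(\mathbb E z^{S_I}-(q+pz)^{|I|}\Big)\ge0. \tag{$\star$}$$

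*Proof Sketch.* Up to an additive constant, the probability of the good state is a positive combination of terms $z^{S_I}/(z-1)$, with $z=\lambda_1/\lambda_0$. ∎

The second difference of $z^S/(z-1)$ in $S$ is $(z-1)z^S$, whose sign separates concave from convex arms. The third difference is $(z-1)^2z^S$, which is positive for both.

Let $R$ be an arm's number of passive steps in a window. Its *size-biased* version $R^*$ has law $\Pr[R^*=j]=j\Pr[R=j]/\mathbb ER$. Under independent sampling, $R^*$ is distributed as
$$B=1+\mathrm{Bin}(\nu-1,q).$$
We write $R^*\le_{cx}B$ if $\mathbb Eg(R^*)\le\mathbb Eg(B)$ for every convex $g$ on $\{1,\dots,\nu\}$.

**Lemma 4.4.** *Suppose that $\mathbb ER=\nu q>0$, that $R^*\le_{cx}B$, and that given $R$ the passive steps form a uniformly random $R$-subset of the window. Then $(\star)$ holds for every subset $I$ of the window.*

*Proof Sketch.* Differentiating the generating function conditions on one passive step, which size-biases $R$. What remains is a convex function of $R^*$. ∎

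We therefore make $R^*$ nearly constant. This means that an arm either receives about $(\nu-1)p$ pulls or is pulled throughout the window.

**Stable values.** For real $x\ge0$, let $\langle x\rangle$ be the random integer in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. For integers $n\ge0$, put
$$n^-=\frac{nM}{M+1},\qquad n^+=\frac{nM}{M-1},\qquad \Gamma=\bigcup_{n=0}^{\nu-1}\,[\,n^+,(n+1)^-\,].$$
These intervals are nonempty because $2n+1\le M$. A point of the $n$th interval stays in $[n,n+1]$ when multiplied by any factor in $[1-1/M,1+1/M]$.

For $x>0$, let $\sigma(x)$ be the mean of the size-biased version of $\langle x\rangle$. On $[n,n+1]$,
$$\sigma(x)=\mathbb E\langle x\rangle^2/x=2n+1-n(n+1)/x .$$
Thus $\sigma$ equals 1 on $(0,1]$ and is an increasing bijection of $[1,\nu]$. Moreover,
$$\sigma(n^-)=n-\frac{n-1}M,\qquad \sigma(n^+)=n+\frac{n+1}M. \tag{1}$$

**Targets.** Each arm gets a random *target* $\rho\in\Gamma$. If $p=1$, set $\rho=0$. Otherwise let $y=1+(\nu-1)q$. Since $p\ge1/M$, we have $1<y\le\sigma(\nu^-)$. Choose one or two weighted *anchors*:

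- If $\sigma^{-1}(y)\in\Gamma$, it is the only anchor and has weight 1.
- Otherwise $n^-<\sigma^{-1}(y)<n^+$ for some $1\le n\le\nu-1$. The anchors are $n^-$ and $n^+$, with weights $w_x$ that sum to 1 and satisfy $\sum_x w_x\sigma(x)=y$.

Set $\Pr[\rho=x]=\nu q\,w_x/x$ for each anchor $x$, and put the remaining probability at 0.

**Lemma 4.5.** *Let $p<1$. The law of $\rho$ is well defined, and $R=\langle\rho\rangle$ satisfies $\mathbb ER=\nu q$, $R^*\le_{cx}B$ and $R\le\nu-m$, with $m$ as in Theorem 4.1.*

*Proof Sketch.* $R^*$ has the mean of $B$. It lives on two adjacent integers, or on three with at least half its mass on the middle one. ∎

### 4.2 Sampling Approach

The passive counts must sum to exactly $M\nu$. A burst changes one count by almost $\nu$, and the other arms must absorb this change without any change to their laws. Stable values make this possible.

**Lemma 4.6.** *In $O(N)$ operations one can sample integers $R_1,\dots,R_N$ such that each $R_i$ has the law of $\langle\rho_i\rangle$ and $\sum_iR_i=M\nu$ surely.*

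*Proof Sketch.* Pairwise random steps in the style of [14] fix all targets but one. We draw the last target and rescale the others to restore the sum. The scale factor has mean 1 and moves no target across an integer, so it does not affect the rounded laws. ∎

**Algorithm 1: SkewFair** (run independently for each window)

1. Compute the law of each target $\rho_i$.
2. Sample $R_1,\dots,R_N$ by Lemma 4.6.
3. Form a list with $\nu-R_1$ copies of arm 1, then $\nu-R_2$ copies of arm 2, and so on.
4. Assign the $n$th entry to timestep $n\bmod\nu$ (McNaughton's wrap-around rule [9]).
5. Permute the $\nu$ timesteps uniformly at random.

## 5 Analytical Evaluation

We compare SkewFair with all harmless samplers, then consider arbitrary cohorts and larger state spaces. The figures below come from closed formulas, and we report no simulations. Appendix B contains the full proofs.

### 5.1 SkewFair vs. Harmless Alternatives

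**Theorem 5.1.** *Every harmless sampler has the following properties.*

*(a) The actions of each arm are pairwise independent across time.*

*(b) If $p_i<1$ and arm $i$ surely receives at least $m$ pulls in some interval of length $\nu$, then $m\le(\nu-1)p_i$.*

*(c) Arm $i$ is pulled at all of the first $t$ timesteps with probability at least $p_i^t$. Hence $\nu$-fairness requires $(k-1)\nu\ge N-1$.*

*Proof Sketch.* Nearly linear arms of both kinds force all covariances to vanish, which fixes the variance of the count. Part (c) uses an arm that stays good only while it is pulled. ∎

For the cohort parameters of [6], we obtain the following.

| $\ell$ | Lower bound on $\nu$, any sampler | Lower bound on $\nu$, harmless sampler | SkewFair's $\nu_0$ | Chance that ProbFair misses the arm in such a window |
|---|---|---|---|---|
| 1/18 | 18 | 19 | 24 | 25% |
| 1/10 | 10 | 11 | 13 | 25% |
| 1/6 | 6 | 7 | 8 | 23% |

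*Table 1: $N=100$ and $k=20$, for an arm with $p_i=\ell$.*

Theorem 5.1 has three consequences:

- The bound in (b) exceeds the expression inside the floor defining $m_i$ by $(\nu-1)q_i/(M-1)<1/2$. Every arm's guarantee is thus within one pull of optimal.
- If some $p_i=\ell$, then $\nu\ge\lceil1/\ell\rceil+1$. In large cohorts $\nu_0$ is therefore optimal when $1/\ell$ is not an integer, and within one timestep otherwise.
- The dependence on cohort size is needed. At $\ell=k/N$, under the assumptions of Corollary 4.2,
$$\frac{M-1}{M\ell-1}-\frac{N-1}{k-1}=\frac{M\ell}{(M\ell-1)(k-1)}<1 .$$
By (c), $\nu_0$ is then within two timesteps of optimal.

### 5.2 Harmless Sampling on Arbitrary Cohorts

Let $k'=\sum_{i:\,p_i<1}p_i$ be the number of pulls per timestep that are allocated by lottery. It is a positive integer.

**Theorem 5.2.** *A harmless sampler for $p$ that is $\nu$-fair for some finite $\nu$ exists if and only if $k'\ge2$.*

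*Proof Sketch.* Necessity follows from Theorem 5.1(c). For sufficiency we protect one arm at a time. We add a signed measure that cancels that arm's droughts and leaves the law of every other arm unchanged. ∎

### 5.3 The Price of a Third State

For ordered states $\{0,1,2\}$, the structural constraints say that the next state increases stochastically with both the current state and the action. Harmlessness then refers to every non-decreasing reward.

**Theorem 5.3.** *If a sampler is harmless for three-state arms, then arm $i$ receives no pull in the first $t$ timesteps with probability at least $q_i^t$. In particular, the sampler is not $\nu$-fair for any $\nu$.*

*Proof Sketch.* Consider a patient whose first visit only makes later visits effective. At a fixed mean count, fewer droughts mean fewer effective visits. ∎

## 6 Conclusion and Future Work

For two-state arms, time-indexed fairness can be added to ProbFair at no cost to any arm, with a nearly optimal window. Our comparison is with ProbFair rather than the best state-aware policy. The probability floor holds at each timestep, but not conditionally on the whole history of pulls.

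Two questions remain: (1) the shortest window for cohorts too small for Corollary 4.2, where we prove only finiteness; and (2) the shortest *sliding* window, for which our construction gives $2\nu_0-1$.

## Appendix A. SkewFair: Proofs

### Proof of Lemma 4.3

Let $b_t$ be the probability that $s_t=1$ given the schedule, so that $b_{t+1}=P^{a_t}_{0,1}+\lambda_{a_t}b_t$. If $\lambda_0=\lambda_1$, then $b_t$ is affine in the actions, and all samplers for $p$ give it the same mean.

Otherwise put $\delta_s=P^1_{s,1}-P^0_{s,1}>0$, and note that $\delta_1-\delta_0=\lambda_1-\lambda_0$. The marginal effect of a pull at time $t$ is
$$v_t=(1-b_t)\delta_0+b_t\delta_1=\delta_0+(\lambda_1-\lambda_0)b_t>0 .$$
Substitution gives $v_{t+1}=\lambda_{a_t}v_t+d_{a_t}$, where
$$d_a=\delta_0(1-\lambda_a)+(\lambda_1-\lambda_0)P^a_{0,1}.$$
The two constants coincide, since $d_1-d_0=-\delta_0(\lambda_1-\lambda_0)+(\lambda_1-\lambda_0)\delta_0=0$. Their common value is $d=\delta_0(1-P^0_{1,1})+\delta_1P^0_{0,1}>0$.

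Write $\Lambda_{s,t}=\prod_{\tau=s}^t\lambda_{a_\tau}$, with empty product 1. Iterating the recursion gives
$$b_{t+1}=\frac{v_1\Lambda_{1,t}+d\sum_{s=2}^{t+1}\Lambda_{s,t}-\delta_0}{\lambda_1-\lambda_0}. \tag{2}$$
For $I=[s,t]$ and $z=\lambda_1/\lambda_0$, we have $\Lambda_{s,t}=\lambda_0^{|I|}z^{S_I}$. The denominator in (2) has the sign of $z-1$. By $(\star)$, each term of (2) therefore has mean at least its mean under independent sampling. ∎

**Concatenation.** If a schedule consists of independent blocks and $(\star)$ holds within each block, then it holds for all intervals. Indeed, both generating functions factor over the blocks, and all the factors are positive.

### Proof of Lemma 4.4

Assume that $I$ is nonempty. Let $H=|I|-S_I$ and $G(\zeta)=\mathbb E\zeta^H$ for $\zeta>0$.

Each timestep is passive with probability $q$. Given that a particular timestep is passive, the passive count has the law of $R^*$, and the other passive steps form a uniform subset of the remaining $\nu-1$ steps. Hence
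$$G'(\zeta)=\sum_{t\in I}\mathbb E\big[(1-a_t)\zeta^{H-1}\big]=|I|\,q\,\mathbb E\psi(R^*-1).$$
Here $\psi(n)=\mathbb E[\xi_1\cdots\xi_n]$, where $\xi_1,\dots,\xi_{\nu-1}$ is a uniformly random ordering of $|I|-1$ copies of $\zeta$ and $\nu-|I|$ ones.

The function $\psi$ is convex, because
$$\psi(n+2)-2\psi(n+1)+\psi(n)=\mathbb E\big[\xi_1\cdots\xi_n(\xi_{n+1}-1)(\xi_{n+2}-1)\big] \tag{3}$$
and the product of the last two factors is either 0 or $(\zeta-1)^2$.

The same calculation applies to $G_0(\zeta)=(p+q\zeta)^{|I|}$ with $B$ in place of $R^*$. Thus $G'\le G_0'$. Since $G(1)=G_0(1)$, we get $G\ge G_0$ on $(0,1]$ and $G\le G_0$ on $[1,\infty)$. Now $(\star)$ follows from $\mathbb Ez^{S_I}=z^{|I|}G(1/z)$. ∎

### Proof of Lemma 4.5

Define $Y$ by choosing an anchor $x$ with probability $w_x$ and drawing from the size-biased version of $\langle x\rangle$. Then $1\le Y\le\nu$ and $\mathbb EY=y=\mathbb EB$.

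**Convex order.** Let $g$ be convex. Since the means agree, we may subtract any affine function from $g$.

*Case 1: there is one anchor, or the anchors are $1^\pm$.* Then $Y$ lives on two adjacent integers. Subtract the affine function that agrees with $g$ at them. The result is nonnegative at all integers, so $\mathbb Eg(Y)=0\le\mathbb Eg(B)$.

*Case 2: the anchors are $n^\pm$ with $2\le n\le\nu-1$.* Then $Y\in\{n-1,n,n+1\}$. By (1), the two anchors give $Y\ne n$ with probabilities $(n-1)/M$ and $(n+1)/M$. Hence $\Pr[Y=n]\ge1-\nu/M\ge1/2$.

The probabilities $\beta_j=\Pr[B=j]$ satisfy
$$\frac{\beta_{n-1}\beta_{n+1}}{\beta_n^2}=\frac{n-1}{n}\cdot\frac{\nu-n}{\nu-n+1}\ge\frac14 .$$
The AM–GM inequality gives $\beta_{n-1}+\beta_{n+1}\ge\beta_n$, so $\beta_n\le1/2$.

Subtract the affine function that agrees with $g$ at $n\pm1$. Then $g(n)\le0$, and $g\ge0$ at all other integers. Therefore
$$\mathbb Eg(Y)=g(n)\Pr[Y=n]\le g(n)\beta_n\le\mathbb Eg(B).$$

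In both cases the inequality is strict if $g$ is strictly convex and $\nu\ge4$. This is because $B$ then has mass outside the two or three points considered, where the adjusted $g$ is positive.

**The law of $\rho$ exists.** We need $\nu q\sum_xw_x/x\le1$. If all anchors are at least 1, then
$$\sum_x\frac{w_x}x=\mathbb E\frac1Y\le\mathbb E\frac1B=\frac{1-p^\nu}{\nu q}.$$
Otherwise the anchors are $1^\pm$, and (1) gives $(\nu-1)q<2/M$. As $\nu\ge3$ and $M\ge6$, we get $\nu q<3/M\le1/2$. Both anchors exceed $1/2$, so the bound holds again.

By construction, $j\Pr[R=j]=\nu q\Pr[Y=j]$ for all $j\ge1$. Hence $\mathbb ER=\nu q$, and $R^*$ has the law of $Y$.

**The sure bound.** Let $n=\nu-m\le\nu$. The definition of $m$ gives $n-1\ge(\nu-1)qM/(M-1)$. By (1), this says that $y\le\sigma(n^-)$. Since $n^-\in\Gamma$, every anchor is at most $n^-$, and so $R\le n$. ∎

### Proof of Lemma 4.6

We maintain a current law for each target. Initially the means sum to $\sum_i\nu q_i=M\nu$.

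**Pairwise steps.** Suppose that two current laws are not point masses. Choose atoms $x<x'$ of the first and $c<c'$ of the second. For a real $h$, move mass $h/(x'-x)$ from $x$ to $x'$, and mass $h/(c'-c)$ from $c'$ to $c$. This preserves the sum of the means.

The values of $h$ that keep all masses nonnegative form an interval $[-h_1,h_2]$ with $h_1,h_2>0$. Choose one of its endpoints at random, with $\mathbb Eh=0$. Each law is preserved in expectation, and at least one atom disappears.

Each law starts with at most three atoms. After at most $2N$ steps, every arm except possibly one, say $j$, therefore has a fixed target $x_i\in\Gamma$.

**The last target.** Let $\bar x$ be the mean of arm $j$'s current law, so that $\sum_{i\ne j}x_i=M\nu-\bar x$. Draw $x_j$ from that law. Unconditionally, every $x_i$ now has the law of $\rho_i$. Put
$$\theta=\frac{M\nu-x_j}{M\nu-\bar x}.$$
Given the pairwise steps, $\mathbb E\theta=1$. Since $x_j,\bar x\in[0,\nu^-]$, we also have $1-1/M\le\theta\le1+1/M$.

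**Rounding.** The numbers $x_j$ and $\theta x_i$ for $i\ne j$ sum to the integer $M\nu$. Apply dependent rounding to their fractional parts to obtain integers $R_i$ with this sum.

Condition on the pairwise steps. The count $R_j$ is a rounding of $x_j$. For $i\ne j$, choose $n$ with $x_i\in[n^+,(n+1)^-]$. Then $\theta x_i\in[n,n+1]$ surely, so $R_i\in\{n,n+1\}$. Its mean is $x_i\mathbb E\theta=x_i$, so it has the law of $\langle x_i\rangle$. Averaging over the pairwise steps completes the proof. ∎

### Proof of Theorem 4.1

The list has $N\nu-M\nu=k\nu$ entries, so each timestep receives exactly $k$ of them. An arm's entries are consecutive and number at most $\nu$, so they occupy distinct timesteps.

After the permutation, arm $i$'s passive steps form a uniform subset of size $R_i$. Since $\mathbb ER_i=\nu q_i$, the algorithm is a sampler for $p$.

Arms with $p_i=1$ are always pulled. For the others, Lemma 4.5 gives at least $m_i$ pulls. Lemmas 4.4 and 4.5 and concatenation give $(\star)$, and Lemma 4.3 gives harmlessness. Steps 1–2 take $O(N)$ operations, and steps 3–5 take $O(k\nu)$.

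For strictness, note that (3) is positive when $|I|\ge3$ and $\zeta\ne1$. If $\nu\ge4$, the strict comparison in the proof of Lemma 4.5 then gives $G'(\zeta)<G_0'(\zeta)$. Hence $(\star)$ is strict for $z\ne1$ and $I=[1,t]$ with $t\ge3$. The corresponding term of (2) has coefficient $v_1>0$, so $\mathbb Eb_{t+1}$ strictly improves. ∎

### Proof of Corollary 4.2

Since $\ell\le k/N<1$, we have $\nu_0\ge3$. Since $M\ell\ge4$ and $M\ge8$,
$$\nu_0\le1+\lceil(M-1)/3\rceil\le(M+4)/3\le M/2 .$$
Theorem 4.1 therefore applies, and it gives $m_i\ge1$. Finally, $(M-1)/(M\ell-1)$ decreases strictly to $1/\ell$ as $M$ grows. ∎

## Appendix B. Limits of Harmless Sampling: Proofs

### Proof of Theorem 5.1

**(a)** Fix $\lambda\in(0,1)$ and $\alpha=(1-\lambda)/3$. Consider the arm with
$$P^0_{0,1}=\alpha,\qquad P^1_{0,1}=2\alpha,\qquad \lambda_a=\lambda+\varepsilon(a-p),$$
started in state 0. It satisfies the structural constraints for small $\varepsilon$ of either sign. It has $v_1=\alpha$ and $d=\alpha(1-\lambda)+O(\varepsilon)$.

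Let $C_{s,t}=\sum_{s\le\tau<\tau'\le t}\operatorname{Cov}(a_\tau,a_{\tau'})$. Expanding the product gives
$$\mathbb E\Lambda_{s,t}=\lambda^{t-s+1}+\varepsilon^2\lambda^{t-s-1}C_{s,t}+O(\varepsilon^3),$$
and the first term is the exact value under independent sampling. By (2), for $t\ge2$ the arm's gain at time $t+1$ is
$$\varepsilon\alpha\Big[\lambda^{t-2}C_{1,t}+(1-\lambda)\sum_{s=2}^{t-1}\lambda^{t-s-1}C_{s,t}\Big]+O(\varepsilon^2).$$

The gain is nonnegative for both signs of $\varepsilon$, so the bracket vanishes for every $\lambda\in(0,1)$. The polynomials multiplying the $C_{s,t}$ vanish to different orders at 0, so they are linearly independent. Hence every $C_{s,t}$ is zero. For $s<t$,
$$\operatorname{Cov}(a_s,a_t)=C_{s,t}-C_{s+1,t}-C_{s,t-1}+C_{s+1,t-1}=0,$$
and uncorrelated binary variables are independent.

**(b)** By (a), the count $S$ in the interval has mean $\nu p$ and variance $\nu pq$. Since $m\le S\le\nu$,
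$$0\le\mathbb E[(S-m)(\nu-S)]=(\nu p-m)\nu q-\nu pq=\nu q\big((\nu-1)p-m\big).$$

**(c)** Take the limit arm with $P^1_{1,1}=1$ and $P^1_{0,1}=P^0_{0,1}=P^0_{1,1}=0$, started in state 1. It is good at time $t+1$ exactly when it has been pulled $t$ times, which gives the first claim.

Taking $t=\nu$, one arm uses $\nu$ pulls of the first window with positive probability. The other arms need at least $N-1$ more, so $\nu+N-1\le k\nu$. ∎

### Proof of Theorem 5.2

Discard the arms with $p_i=1$, which are always pulled. More than $k'$ arms remain. If $k'=1$, Theorem 5.1(c) rules out every $\nu$.

Suppose that $k'\ge2$. There is a law $\mu$ on $k'$-subsets of the remaining arms with marginals $p$ and full support. To obtain it, give a small weight to the uniform law and realize the remaining marginals by dependent rounding. This is possible because $0<p_i<1$.

Fix an arm $i$. We build a block that surely pulls $i$, preserves all marginals, and satisfies $(\star)$ for every arm. Concatenating independent blocks, one for each arm, then gives a window. Repeating the window independently and applying Lemma 4.3 proves the theorem.

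**Three auxiliary lotteries.** Let $\mu_0$ and $\mu_+$ be $\mu$ conditioned on $i$ being passive and pulled, respectively. For $j\ne i$, let $c_j$ be the marginal of $j$ under $\mu_0$. Then $c_j\le1$ and $\sum_{j\ne i}c_j=k'$.

Order the arms other than $i$, and write $c(A)=\sum_{j\in A}c_j$. Let $A_1$ be the longest prefix with $c(A_1)\le k'-1$. Let $A_2$ consist of the next arm, and let $A_3$ be the rest, so that $c(A_3)<1$. Because $k'\ge2$, all three groups satisfy $c(A_h)\le k'-1$.

For $h=1,2,3$, dependent rounding gives a law $\mu_h$ on $k'$-subsets with these marginals, which sum to $k'$:

- 1 for arm $i$;
- $c_j$ for $j\in A_h$;
- $c_j\,\dfrac{k'-1-c(A_h)}{k'-c(A_h)}$ for every other $j$.

By full support, there is a finite $K$ with $\mu_h\le K\mu_+$ for all $h$.

**The block.** Choose $L\ge3$ with $\binom L2p_i^2\ge3K^2q_i^2$. Let $\operatorname{Sym}$ denote averaging over all permutations of $L$ timesteps, and define
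$$\Delta=\operatorname{Sym}\big[(\mu_1-\mu_0)\otimes(\mu_2-\mu_0)\otimes(\mu_3-\mu_0)\otimes\mu_0^{\otimes(L-3)}\big],\qquad Q=\mu^{\otimes L}+q_i^L\Delta .$$
The signed measure $\Delta$ has total mass 0. In its expansion, the terms that pull arm $i$ exactly $n$ times have sign $(-1)^{3-n}$, for $n\le3$. Only $n=0$ and $n=2$ can make $Q$ negative.

- For $n=0$, the term $-q_i^L\mu_0^{\otimes L}$ exactly cancels the corresponding part of $\mu^{\otimes L}$.
- For $n=2$, put $W=\operatorname{Sym}[\mu_+^{\otimes2}\otimes\mu_0^{\otimes(L-2)}]$. On these schedules $\mu^{\otimes L}=\binom L2p_i^2q_i^{L-2}W$ and $\Delta\ge-3K^2W$, so $Q\ge0$ by the choice of $L$.

Thus $Q$ is a probability law on budget-feasible schedules, and it surely pulls arm $i$.

**Marginals and harmlessness.** If $j\in A_h$, the factor $\mu_h-\mu_0$ projects to the zero measure on arm $j$'s action. So under $Q$, arm $j$'s actions have exactly their independent law.

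For arm $i$ and a set $I$ of timesteps, each factor $\mu_h-\mu_0$ contributes $z-1$ to $\int z^{S_I}\,d\Delta$ if it lands in $I$, and 0 otherwise. Hence
$$\mathbb E_Qz^{S_I}=(q_i+p_iz)^{|I|}+q_i^L\,\frac{\binom{|I|}3}{\binom L3}\,(z-1)^3 .$$
The case $|I|=1$ gives the marginal $p_i$, and the general case gives $(\star)$. ∎

### Proof of Theorem 5.3

Consider an arm that starts in state 0 and never moves when passive. A pull moves it from 0 to 1 surely, and from 1 to 2 with probability $\varepsilon$; otherwise it stays put. Only state 2 earns reward.

This arm satisfies the structural constraints weakly. Mixing its matrices with those of any arm that satisfies them strictly shows that it is a limit arm.

With $S=S_{[1,t]}$, its expected reward at time $t+1$ is
$$1-\mathbb E(1-\varepsilon)^{\max\{S-1,0\}}=\varepsilon\big(tp-1+\Pr[S=0]\big)+O(\varepsilon^2).$$
Comparing with independent sampling and letting $\varepsilon\to0$ gives $\Pr[S=0]\ge q^t$. Since $k<N$, some arm has $q>0$, so the sampler is not $\nu$-fair for any $\nu$. ∎
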